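# The Cost of Limited Exposure in Preference Learning with Multiple Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhargava, Ganti and Nowak find a near-best pair among $K$ items, for users drawn from $r$ hidden populations, by pairing a few landmark items with all the others. Their sample bounds are linear in $K$. We ask whether these can be improved to bounds on how often each single item is shown. With exact rewards they can: $2r+1$ appearances per item suffice. With random clicks, the minimax number of appearances needed for an $\epsilon$-optimal pair is $\min\{K/\epsilon^2,\ r^2/\epsilon^4\}$ up to logarithmic factors, for all $r\ge2$ and $\epsilon\le c/\log K$. The lower bound rests on an information percolation inequality that remains valid when the graph of observations is chosen adaptively.

## 1 Introduction

We study the preference learning problem of Bhargava, Ganti and Nowak [1]. Users come from $r$ hidden populations. Each user is shown two of $K$ items, and the learner sees only whether at least one was liked. The goal is to find a pair whose success probability is within $\epsilon$ of the best.

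The algorithms of [1] are Nyström methods: they choose $r$ landmark items and pair them with every other item. For exact rewards, PLANS uses at most $K(r+1)$ trials. For random rewards, R-PLANS uses $\tilde O(K\,\mathrm{poly}(r)/\epsilon^2)$ trials, up to instance-dependent quantities. These bounds control how often an average item is shown, but a landmark is shown at least $K$ times by PLANS and at least $K/\epsilon^2$ times by R-PLANS.

This matters when, for example, each advertiser has paid for a limited number of impressions. It also matters when trials run in parallel and an item can be in only one trial at a time, since the busiest item then limits the speed. We call the number of trials containing an item its *load*, and determine how far the largest load can be reduced. Our contributions are as follows.

1. For exact rewards, landmarks can be removed at no cost. We recover the whole reward matrix with load $2r+1$ and at most $K(r+1)$ trials. Load $2r-1$ is necessary for this task.
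2. For random rewards, we give a polynomial-time algorithm with load $\tilde O(r^2/\epsilon^4)$. It needs no assumption on conditioning, incoherence or gaps.
3. *Our main result is that every adaptive algorithm needs load $\tilde\Omega(\min\{K/\epsilon^2,\ r^2/\epsilon^4\})$.* The first term is the load of sampling all pairs uniformly, so the bound is tight. In particular, low rank does not reduce the load until $K$ exceeds about $r^2/\epsilon^2$. On the same hard instances, one unrestricted landmark would bring the load of every other item down to $\tilde O(1/\epsilon^2)$.
4. For the proof, we bound the information that flows between two vertices of an adaptively built graph by a weighted count of the walks that join them.

**Notation.** For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\max}$ is the largest absolute entry. The principal submatrix of $L$ on a set $S$ is $L_S$. The standard basis vectors are $\mathbf e_i$, and $\varphi$ is the standard normal density. The letters $c,C$ denote positive absolute constants that may change between statements. A tilde hides powers of $\log(K/\epsilon)$.

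## 2 Related Work

Treating pairs as unrelated arms [2] gives load $\tilde O(K/\epsilon^2)$. We know of no smaller earlier bound that holds for every instance of the model of [1]. Work on low-rank bandits [3, 4] bounds regret or the total number of trials under further assumptions on the matrix.

The closest constraint to ours appears in matching bandits, where a round consists of disjoint pairs. Sentenac et al. [5] give gap-dependent upper and lower bounds for rank-one matrices. In the regimes where their bounds are tight, restricting play to matchings does not change the order of the number of samples needed to identify the best matching. We show that, for the best pair, this restriction is costly as soon as there are two populations. Tang, Chen and Xu [6] prove estimation bounds for low-rank matrices observed through matchings.

Adaptive completion and Nyström methods [1, 7, 8] read entire columns. Our stochastic algorithm combines standard spectral estimation with repeated halving, an idea used for column sampling in [8]. As in [1], it uses diagonal entries to test whether an item is already explained.

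Our lower bound comes from a Kesten–Stigum phenomenon [9]: information dies out when each vertex passes on too little of it. Polyanskiy and Wu [10] and Abbe and Boix [11] prove information percolation bounds of this kind on general graphs, and [11] includes a bound by a sum over paths. Their graphs do not depend on the observations, whereas ours does. We handle this with an expansion in Hermite polynomials of the noise. Such expansions have been used for low-degree estimation with a fixed design [12]. We control the terms by combining the induction of Kim and Vu [13] with the method of mixtures [14].

## 3 Models for preference learning with limited exposure

An instance consists of a probability vector $(p_1,\dots,p_r)$ and vectors $u_1,\dots,u_r\in[0,1]^K$. A user of population $k$ likes a displayed item $i$ with probability $u_k(i)$, independently in the two slots. The pair $(i,j)$ therefore fails with probability
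$$L_{ij}=\sum_{k=1}^r p_k(1-u_k(i))(1-u_k(j)).$$

A trial consists of a pair, with $i=j$ allowed as in [1]. In the *deterministic model* it reveals $L_{ij}$. In the *stochastic model* it reveals an independent Bernoulli variable with mean $L_{ij}$. A pair is $\epsilon$-optimal if its entry is within $\epsilon$ of the smallest entry of $L$.

An algorithm has *load $B$* if, whatever answers it receives, no item appears in more than $B$ trials. Let $B^\star(K,r,\epsilon)$ be the least load of a randomized adaptive algorithm for the stochastic model that returns an $\epsilon$-optimal pair with probability at least $2/3$ on every instance with at most $r$ populations.

## 4 Low rank structure and signed features

As observed in [1], $L$ is the Gram matrix of the vectors $v_i=(\sqrt{p_k}(1-u_k(i)))_{k\le r}$. Our lower bounds use a partial converse. Given $x_i\in[-1,1]^m$, take $2m$ equally likely populations indexed by $(k,\pm)$, and put $1-u_{k,\pm}(i)=(1\pm x_{ik})/2$. The linear terms cancel in $L_{ij}$, which gives the following.

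**Proposition 4.1.** (i) Every instance has $L_{ij}=\langle v_i,v_j\rangle$ with $v_i\in\mathbb R^r$ and $\|v_i\|\le1$. (ii) For any vectors $x_i\in[-1,1]^m$ there is an instance with $2m$ populations and
$$L_{ij}=\frac14+\frac{\langle x_i,x_j\rangle}{4m}.\tag{1}$$

## 5 An algorithm for the deterministic model

PLANS keeps a landmark forever once it has been chosen. Our algorithm uses the same independence test, but replaces old landmarks with new items.

**Algorithm 5.1 (ROTATE).** Keep an ordered list $(c_1,c_2,\dots)$ of items, initially empty. For $i=1,\dots,K$:

1. Query $(i,i)$. If $L_{ii}=0$, go to the next item.
2. Query $(i,c_1),(i,c_2),\dots$ in order. If $v_i\in\operatorname{span}(v_{c_1},\dots,v_{c_s})$ for some $s$, stop at the first such $s$ and delete $c_s$ from the list.
3. Insert $i$ at the front of the list.

The test in step 2 asks whether the principal submatrix on $\{i,c_1,\dots,c_s\}$ is singular. The proofs of this and all later results are in the appendix.

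**Theorem 5.1.** ROTATE determines $L$ with load at most $2r+1$ and at most $K(r+1)$ trials. If $K\ge r^2$, every deterministic algorithm that determines $L$ on all instances has load at least $2r-1$.

## 6 An algorithm for the stochastic model

With noise, errors could accumulate as landmarks are replaced. We instead approximate each item by a linear combination of all the remaining items, and check the approximation on fresh data.

A *sweep* on a set $S$ of $n$ items draws a uniform permutation $\sigma$ of $S$ and runs the trial $(i,\sigma(i))$ for each $i\in S$. Its result is the matrix $Y$ with these outcomes in the positions $(i,\sigma(i))$ and zeros elsewhere. A sweep adds at most two to any load.

**Algorithm 6.1 (PEEL).** Set $q=\lceil Cr^2\epsilon^{-4}\log(K/\delta)\rceil$ and let $S$ contain all items. Repeat the following phase until $S$ is empty, at most $\lfloor\log_2K\rfloor+1$ times. Write $n=|S|$.

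1. Run $q$ sweeps and let $\bar Y$ be the average of $(Y+Y^\top)/2$. Let $P$ project onto the eigenvectors of the $\min(r,n)$ largest eigenvalues of $\bar Y$. Call $i$ *light* if $P_{ii}\le4r/n$.
2. Run $q$ new sweeps, and $q$ trials $(i,i)$ for each $i\in S$. For every light $i$ and every $j\in S$, estimate $L_{ii}$, $(L_SP)_{ji}$ and $(PL_SP)_{ii}$ by medians of means. The last two use the samples $n(YP)_{ji}$ and $n(PYP)_{ii}$.
3. *Retire* each light $i$ for which the resulting estimate of
$$\rho_i=L_{ii}-2(L_SP)_{ii}+(PL_SP)_{ii}$$
is at most $\epsilon^2/8$. For all $j\in S$, set $\hat L_{ij}=\hat L_{ji}$ equal to the estimate of $(L_SP)_{ji}$. If both items retire, either estimate may be used. Then remove the retired items from $S$.

### 6.1 Load of the PEEL algorithm

The second step is accurate because sweeps estimate bilinear forms with small variance.

**Lemma 6.1.** For fixed $x,z\in\mathbb R^S$, the variable $n\,x^\top Yz$ has mean $x^\top L_Sz$ and variance at most $3n\|x\|^2\|z\|^2$.

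**Theorem 6.2.** Let $0<\epsilon\le1$ and $0<\delta\le1/2$. PEEL has load $O(r^2\epsilon^{-4}\log(2K)\log(K/\delta))$. With probability at least $1-\delta$ it satisfies $\|\hat L-L\|_{\max}\le\epsilon/2$, and then the smallest entry of $\hat L$ gives an $\epsilon$-optimal pair.

## 7 Lower bounds for the stochastic model

In this section the items are $0,1,\dots,n$, where $n=K-1$.

### 7.1 Two populations

An elementary example accounts for the power $\epsilon^{-4}$.

**Proposition 7.1.** Let $K\ge7$ and $\epsilon\le1/16$. Suppose an algorithm finds an $\epsilon$-optimal pair with probability at least $2/3$ on all two-population instances. On one such instance, either item $0$ has expected load at least $n/(160\epsilon^2)$, or the expected number of trials is at least $n/(10240\epsilon^4)$.

For small $\epsilon$, an algorithm that uses $O(K/\epsilon^2)$ trials must therefore put one item in a constant fraction of them. Since load $B$ permits at most $KB$ trials, we also get
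$$B^\star(K,2,\epsilon)\ge c\min\{K/\epsilon^2,\ 1/\epsilon^4\}.\tag{2}$$

### 7.2 Many populations

To obtain the factor $r^2$, we use (1) with $x_0=(1,\dots,1)$ and give the other items random features of size roughly $\epsilon$. One item $b$ has its features biased downwards, so $\{0,b\}$ is the best pair.

Item $0$ cannot be shown often enough to test every candidate. Its direction must be passed on through other items. Informally, a trial between two of those items transmits about $\epsilon^4/r^2$ units of information on any one feature. Transmission should therefore die out when $B\epsilon^4/r^2\ll1$. The next two results make this precise for adaptive algorithms.

**Adaptive Gaussian experiments.** Let $\mathcal A$ be a finite set of arms with means $\mu\in\mathbb R^{\mathcal A}$. At times $t=1,\dots,T$, a deterministic strategy chooses $a_t$ as a function of $y_1,\dots,y_{t-1}$. It observes $y_t=\mu_{a_t}+\xi_t$, where the $\xi_t$ are independent $N(0,1)$ variables. Let $T_a$ be the number of pulls of arm $a$.

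The transcript has density $f_\mu(y)=\prod_t\varphi(y_t-\mu_{a_t})$. For $w\in\mathcal A^d$, define
$$H_w=\frac{1}{f_\mu(y)}\,\frac{\partial^d f_\mu(y)}{\partial\mu_{w_1}\cdots\partial\mu_{w_d}},$$
evaluated at the true means, with $H_\emptyset=1$. Fix an integer $\ell\ge2$ with $|\mathcal A|+1\le e^\ell$ and $T\le e^\ell$, and put $\Lambda=80\ell^4$.

**Lemma 7.2.** Let $1\le d\le\ell$, and let $F:\mathcal A^d\to\mathbb Z$ satisfy $|F|\le2^d$. If $\sum_wF(w)^2T_{w_1}\cdots T_{w_d}\le V$ on every run, then
$$\mathbb E\Big(\sum_wF(w)H_w\Big)^2\le\Lambda^dV.$$

**Information percolation.** Now let the arms be the unordered pairs from $\{0,\dots,n\}$, with repeats allowed. Draw $g\sim N(0,I_n)$. For fixed numbers $\nu_a$ and $\theta,\eta\ge0$, let
$$\mu_{ij}=\nu_{ij}+\theta g_ig_j,\qquad \mu_{0j}=\nu_{0j}+\eta g_j,\qquad \mu_{00}=\nu_{00}\qquad(i,j\ge1).\tag{3}$$
Assume that each vertex $j\ge1$ occurs in at most $B$ pulls.

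Define an $n\times n$ matrix $N$ by $N_{ij}=T_{ij}$ for $i\ne j$ and $N_{ii}=4T_{ii}$. Put $h_j=T_{0j}$ and
$$\pi=\sum_{d\ge0}\Big(\frac N{8B}\Big)^dh.$$
Thus $\pi_b$ is a discounted count of walks from $0$ to $b$. It depends only on the pull counts and is nondecreasing in each of them. The column sums of $N$ are at most $4B$, so
$$\sum_b\pi_b\le2\sum_jh_j.\tag{4}$$

**Theorem 7.3.** Suppose $72\Lambda\theta^2B\le1$, and suppose $\pi_b\le\tau$ on every run. Then
$$\mathbb E\big|\mathbb E[g_b\mid y]\big|\le\tfrac32\,\eta\sqrt{\Lambda\tau}+n3^{-\ell}.$$

For comparison, $\tau$ direct pulls of $\{0,b\}$ give a posterior mean of order $\eta\sqrt\tau$ when this is below one. Applying the theorem to one feature at a time yields our main result.

**Theorem 7.4.** For $K\ge C$, $r\ge2$ and $0<\epsilon\le c/\log K$,
$$\frac{c}{\log^7(K/\epsilon)}\min\Big\{\frac K{\epsilon^2},\frac{r^2}{\epsilon^4}\Big\}\ \le\ B^\star(K,r,\epsilon)\ \le\ C\log^2K\,\min\Big\{\frac K{\epsilon^2},\frac{r^2}{\epsilon^4}\Big\}.$$
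The same bounds hold for the minimax number of rounds, if a round may contain any set of trials of which no two share an item.

The condition $r\ge2$ is needed. For $r=1$ a smallest entry lies on the diagonal, so load $O(\epsilon^{-2}\log K)$ suffices.

## 8 Conclusions

The guarantees of [1] can be made to hold item by item for exact rewards. For random rewards, removing the landmarks raises the cost per item to $r^2/\epsilon^4$, up to logarithmic factors. We have not determined those factors, and our lower bound in $r$ does not cover $\epsilon>c/\log K$. The optimal load for displays of three or more items is also open.

## Appendix A. Preliminaries

We use four standard facts.

**Fact A.1** (matrix Hoeffding inequality [15, Theorem 1.3]). If $X_1,\dots,X_q$ are independent, centered, symmetric $n\times n$ matrices with $\|X_t\|\le2$, then $\mathbb P(\|q^{-1}\sum_tX_t\|\ge\lambda)\le2ne^{-q\lambda^2/32}$.

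**Fact A.2** ([16]). For a uniform permutation $\sigma$ of $n\ge2$ points, $\operatorname{Var}\sum_i\alpha_{i\sigma(i)}\le(n-1)^{-1}\sum_{i,j}\alpha_{ij}^2$.

**Fact A.3** (median of means). From $C(1+s^2/\alpha^2)\log(2/\delta)$ independent copies of a variable with variance at most $s^2$, its mean can be estimated within $\alpha$ with probability at least $1-\delta$.

**Fact A.4** (method of mixtures [14]). Let $X$ be a continuous local martingale with $X(0)=0$. Then
$$\mathbb P\Big(\sup_s\Big[\frac{X(s)^2}{1+\langle X\rangle_s}-\log(1+\langle X\rangle_s)\Big]>z\Big)\le e^{-z/2}.$$
Indeed, the exponential of half the bracket equals $\int e^{\lambda X(s)-\lambda^2\langle X\rangle_s/2}\varphi(\lambda)\,d\lambda$. This is a nonnegative supermartingale starting at one, so Ville's inequality applies.

## Appendix B. Load of ROTATE: Proof of Theorem 5.1

We maintain two invariants: the listed vectors form a basis for the span of the processed vectors, and all inner products among processed vectors are known.

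A zero vector preserves both. If step 2 stops at $s$, the queries determine $v_i$ as a combination of $v_{c_1},\dots,v_{c_s}$. The last coefficient is nonzero because $s$ is minimal, so the exchange preserves both invariants. If step 2 exhausts the list without success, then $v_i$ extends the basis. Its inner products with the old basis determine those with all processed vectors.

The list therefore has at most $r$ members, and processing an item takes at most $r+1$ trials. Whenever a listed item is queried, it is deleted or moves back one position. No listed item ever moves forward. An item is thus queried at most $r$ times after its insertion, giving load at most $2r+1$.

For the lower bound, consider the matrices $WW^\top$ with $W\in(0,r^{-1/2})^{K\times r}$ of full column rank. They are valid instances and form a manifold of dimension $Kr-\binom r2$. Choose a point $L$ near which each of the finitely many coordinate projections has constant rank. Such points form an open dense set.

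If the algorithm reads fewer than $Kr-\binom r2$ entries of $L$, the constant rank theorem gives another instance with the same answers. So it reads at least that many. At most $K$ of them are diagonal, and hence the loads sum to at least $2Kr-r(r-1)-K>(2r-2)K$. ∎

## Appendix C. Load of PEEL: Proofs of Lemma 6.1 and Theorem 6.2

**Proof of Lemma 6.1.** The mean follows from $\mathbb EY=L_S/n$. Given $\sigma$, the outcomes are independent with variance at most $1/4$. The expected conditional variance is therefore at most $(n/4)\|x\|^2\|z\|^2$.

For $n\ge2$, apply Fact A.2 with $\alpha_{ij}=nx_iz_jL_{ij}$. The variance of the conditional mean is at most $2n\|x\|^2\|z\|^2$. For $n=1$ it is zero. ∎

**Proof of Theorem 6.2.** Each phase adds at most $5q$ to any load, which proves the load bound.

Condition on the start of a phase, and let $\lambda=\epsilon^2/(128r)$. Since $\|Y\|\le1$ and $\|L_S/n\|\le1$, Fact A.1 applies to $\bar Y-L_S/n$.

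For light $i$ we have $\|P\mathbf e_i\|^2=P_{ii}\le\min\{1,4r/n\}$. Given $P$, Lemma 6.1 shows that all samples in step 2 have variance at most $12r$. By Facts A.1 and A.3 and a union bound, the following hold in every phase with probability at least $1-\delta$:

- $\|\bar Y-L_S/n\|\le\lambda$;
- every estimate in step 2 has error at most $\epsilon^2/64$, so every estimate of $\rho_i$ has error at most $\epsilon^2/16$.

*At least half the items retire.* Since $L_S$ has rank at most $r$, Weyl's inequality gives $(I-P)\bar Y(I-P)\preceq\lambda I$. The matrix $(I-P)L_S(I-P)$ is thus positive semidefinite, with rank at most $r$ and norm at most $2\lambda n$. Its diagonal entries are the $\rho_i$, so
$$\sum_i\rho_i\le2r\lambda n=\epsilon^2n/64.$$
At most $n/4$ items have $\rho_i>\epsilon^2/16$. Since $\operatorname{tr}P\le r$, at most $n/4$ items are not light. All other items retire. Hence $S$ becomes empty and every entry of $\hat L$ is assigned.

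*The assigned entries are accurate.* Put $\tilde v_i=\sum_kP_{ki}v_k$. Then $\rho_i=\|v_i-\tilde v_i\|^2$ and $(L_SP)_{ji}=\langle v_j,\tilde v_i\rangle$. A retired item has $\rho_i\le3\epsilon^2/16$. Since $\|v_j\|\le1$,
$$|\hat L_{ij}-L_{ij}|\le\sqrt{\rho_i}+\epsilon^2/64\le\epsilon/2.\qquad∎$$

## Appendix D. Proof of Proposition 7.1

Use (1) with $m=1$. Under $\mathbb P_0$, let $x_0=1$ and $x_j=0$ for $j\ge1$. Under $\mathbb P_b$, change $x_b$ to $-8\epsilon$. Only two entries change: $L_{0b}=1/4-2\epsilon$ and $L_{bb}=1/4+16\epsilon^2$. The only $\epsilon$-optimal pair is then $\{0,b\}$.

We may assume the expected number of trials under $\mathbb P_0$ is finite. The Bernoulli divergence satisfies $\mathrm{kl}(s,t)\le(s-t)^2/(t(1-t))\le10(s-t)^2$ for $t\in[1/8,1/2]$. Writing $T_{ij}$ for the number of trials of $\{i,j\}$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le40\epsilon^2\,\mathbb E_0T_{0b}+2560\epsilon^4\,\mathbb E_0T_{bb}.$$

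The output is $\{0,b\}$ with probability at least $2/3$ under $\mathbb P_b$. Under $\mathbb P_0$, this probability averages at most $1/n$ over $b$. The average total variation distance is therefore at least $1/2$.

By the inequalities of Pinsker and Jensen, the divergences sum to at least $n/2$. One of the two terms above must sum to at least $n/4$, which proves the claim. ∎

## Appendix E. Proof of Lemma 7.2

**Continuous time.** Write $\xi_t=\beta(t)-\beta(t-1)$ for a Brownian motion $\beta$. The process $a(s)=a_{\lceil s\rceil}$ is predictable. Put
$$U_a(s)=\int_0^s\mathbf 1\{a(u)=a\}\,d\beta(u),\qquad T_a(s)=\int_0^s\mathbf 1\{a(u)=a\}\,du.$$
Let $H_w(s)$ be the derivative in $z_{w_1},\dots,z_{w_d}$, at $z=0$, of
$$\exp\sum_a\big(z_aU_a(s)-z_a^2T_a(s)/2\big).$$
At $s=T$ this exponential equals $f_{\mu+z}(y)/f_\mu(y)$, so $H_w(T)=H_w$.

As a polynomial in the $U_a$ and $T_a$, $H_w$ is annihilated by each operator $\partial_{T_a}+\frac12\partial_{U_a}^2$. Itô's formula therefore gives
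$$dH_w(s)=\sum_l\mathbf 1\{w_l=a(s)\}\,H_{w\setminus l}(s)\,d\beta(s),\tag{5}$$
where $w\setminus l$ omits the $l$th entry.

**Restrictions.** A *restriction* $G$ of $F$ fixes some of its arguments. Its degree $k$ is the number of arguments left free. There are at most $(|\mathcal A|+1)^d\le e^{\ell^2}$ restrictions. Define
$$X_G(s)=\sum_{w\in\mathcal A^k}G(w)H_w(s),\qquad V_G=\sum_{w\in\mathcal A^k}G(w)^2T_{w_1}\cdots T_{w_k},$$
where $V_G$ uses the final counts. Let $G[l,a]$ be $G$ with its $l$th free argument fixed to $a$. For $k\ge1$, equation (5) and the definition of $V_G$ give
$$dX_G=\sum_{l=1}^kX_{G[l,a(s)]}\,d\beta,\qquad \sum_aT_aV_{G[l,a]}=V_G.\tag{6}$$

Let $Z\ge0$ be the largest of the suprema in Fact A.4, taken over $s\le T$ and all $X_G$ of positive degree. Then $\mathbb P(Z>2\ell^2+2x)\le e^{-x}$, so $(\mathbb EZ^d)^{1/d}\le2\ell^2+2d\le4\ell^2$. Set
$$\Gamma=16\ell^2(Z+\ell^2),\qquad\text{so that}\qquad\mathbb E\Gamma^d\le\Lambda^d.$$

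**Induction.** We claim that, almost surely, every restriction of degree $k$ satisfies
$$\sup_{s\le T}X_G(s)^2\le\Gamma^kV_G.\tag{7}$$
The argument is pathwise, so it does not matter that $\Gamma$ and $V_G$ depend on the whole run.

For $k=0$, both sides equal $G^2$. For $k\ge1$, equation (6), Cauchy–Schwarz and the induction hypothesis give
$$\langle X_G\rangle_T\le k\sum_l\sum_aT_a\,\Gamma^{k-1}V_{G[l,a]}=k^2\Gamma^{k-1}V_G.$$
If $V_G=0$, the quadratic variation vanishes, and so does $X_G$ almost surely. Otherwise $V_G$ is a positive integer, and $V_G\le4^dT^k\le e^{2\ell^2}$. Hence
$$1+\langle X_G\rangle_T\le2\ell^2\Gamma^{k-1}V_G\le\Gamma^kV_G.$$

Since $\log\Gamma\le4\log(2\ell)+Z/\ell^2\le4\ell+Z/\ell^2$, it follows that $\log(1+\langle X_G\rangle_T)\le6\ell^2+Z$. By the definition of $Z$,
$$X_G(s)^2\le2\ell^2\Gamma^{k-1}V_G\,(2Z+6\ell^2)\le\Gamma^kV_G.$$
This proves (7). Taking $G=F$ and then expectations proves the lemma. ∎

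## Appendix F. Proof of Theorem 7.3

For $i,j\ge1$, let $M_{\{i,j\}}=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$ and $c_{\{0,j\}}=\mathbf e_j$. Let all other matrices $M_a$ and vectors $c_a$ be zero. By (3),
$$\nabla_g\mu_a=\theta M_ag+\eta c_a.$$

**An exact expansion.** Fix $y$, which also fixes all the arms pulled. The posterior of $g$ is proportional to $f_{\mu(g)}(y)$ times the standard Gaussian density. The product $H_wf_{\mu(g)}(y)$ is a partial derivative of $\mu\mapsto f_\mu(y)$, evaluated at $\mu(g)$, and each such derivative is bounded. Gaussian integration by parts in $g$ therefore gives
$$\mathbb E[H_w\,g\mid y]=\sum_a\mathbb E\big[H_{(w,a)}(\theta M_ag+\eta c_a)\mid y\big].\tag{8}$$

Define matrices $Q_d$, with $Q_0=I$, and vectors $X_d$ by
$$Q_d=\sum_{w\in\mathcal A^d}H_w\,M_{w_1}\cdots M_{w_d},\qquad X_d=\sum_{w\in\mathcal A^{d+1}}H_w\,M_{w_1}\cdots M_{w_d}c_{w_{d+1}}.$$
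Multiply (8) on the left by $M_{w_1}\cdots M_{w_d}$ and sum over $w$. This gives $\mathbb E[Q_dg\mid y]=\mathbb E[\eta X_d+\theta Q_{d+1}g\mid y]$. Iterating,
$$\mathbb E[g\mid y]=\mathbb E\Big[\eta\sum_{d=0}^{\ell-1}\theta^dX_d+\theta^\ell Q_\ell\,g\ \Big|\ y\Big].\tag{9}$$

**Bounding the terms.** Each row of $M_a$ has at most one nonzero entry, which is $1$ or $2$. The entrywise square of any product above is therefore the product of the entrywise squares of its factors. Denoting entrywise squares by $\circ2$, we have $\sum_aT_aM_a^{\circ2}=N$ and $\sum_aT_ac_a^{\circ2}=h$.

It follows that the quantity $\sum_wF(w)^2\prod_lT_{w_l}$ of Lemma 7.2 equals

- $(N^dh)_b\le(8B)^d\tau$ for the variable $(X_d)_b$;
- $(N^\ell)_{bj}\le(4B)^\ell$ for the variable $(Q_\ell)_{bj}$.

Apply the lemma conditionally on $g$, and use $8\Lambda\theta^2B\le1/9$. We get
$$\theta^d\,\mathbb E|(X_d)_b|\le3^{-d}\sqrt{\Lambda\tau},\qquad \theta^\ell\,\mathbb E|(Q_\ell)_{bj}\,g_j|\le3^{-\ell}.$$
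Summing these bounds in (9) proves the theorem. ∎

## Appendix G. Proof of Theorem 7.4

**Upper bound.** Use the better of PEEL and sampling each pair $O(\epsilon^{-2}\log K)$ times. A sweep splits into at most three rounds, since it is a union of disjoint cycles. The set of all pairs splits into $K$ rounds according to $i+j\bmod K$. Conversely, the load is at most the number of rounds, so it remains to bound the load from below.

**Parameters.** Put $\ell=\lceil6\log(K/\epsilon)\rceil$ and $m=\min\{\lfloor r/2\rfloor,K\}$. The assumption on $\epsilon$ ensures $32\ell\epsilon\le1$. Since $\min\{K/\epsilon^2,r^2/\epsilon^4\}\le9\min\{K/\epsilon^2,m^2/\epsilon^4\}$, it suffices to rule out a correct algorithm with load
$$1\le B\le c_1\ell^{-7}\min\{K/\epsilon^2,\ m^2/\epsilon^4\},\tag{10}$$
where $c_1$ is a small constant.

If $m<\ell^3$, this follows from (2). Assume $m\ge\ell^3$. Below, $o(1)$ is uniform as $K\to\infty$, and we repeatedly use $e^{-\ell/2}\le(\epsilon/K)^3$.

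**The instances.** Let $\gamma=16\epsilon\sqrt\ell$, so that $\gamma\sqrt\ell\le1/2$. For a matrix $G\in\mathbb R^{n\times m}$ with rows $G_j$, define $L$ by (1) with $x_0=(1,\dots,1)$ and $x_j=\gamma G_j$.

Under $\mathbb P_0$, the entries of $G$ are independent $N(0,1)$ variables. Under $\mathbb P_b$ they remain independent, but those in row $b$ have density $(1+\psi)\varphi$, where
$$\psi(x)=-\frac{x}{\sqrt\ell}\,\mathbf 1\{|x|\le\sqrt\ell\}.$$
This is a density because $\psi$ is odd and $|\psi|\le1$. The law of the absolute value is unchanged, and the mean is at most $-3/(4\sqrt\ell)$ for large $K$.

Let $\bar G_j$ be the average of row $j$. Under $\mathbb P_b$, the following events hold together with probability $1-o(1)$.

1. All entries have absolute value at most $\sqrt\ell$. This fails with probability at most $2K^2e^{-\ell/2}$.
2. $\bar G_b\le-5/(8\sqrt\ell)$. By Chebyshev's inequality, this fails with probability at most $64\ell/m$.
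3. $\bar G_j\ge-1/(8\sqrt\ell)$ for all $j\ne b$. This fails with probability at most $Ke^{-m/(128\ell)}$.
4. $\langle G_i,G_j\rangle\ge-m/4$ for all $i\ne j$. One of the two rows is standard Gaussian, and we condition on the other. The probability that event 1 holds and this fails is at most $K^2e^{-m/(32\ell)}$.

On these events $L$ is a valid instance with entries in $[1/8,1/2]$. Moreover $L_{0b}\le1/4-5\epsilon/2$, while all other pairs have entries at least $1/4-\epsilon/2$. So $\{0,b\}$ is the only $\epsilon$-optimal pair.

**Gaussian answers.** When the algorithm requests a pair $a$, draw $y=8\sqrt\ell\,L_a+\xi$ with $\xi\sim N(0,1)$. Give the algorithm a Bernoulli variable whose parameter is $y/(8\sqrt\ell)$, clipped to $[0,1]$. This simulation is defined for every $G$ and keeps the load at most $B$.

If $L_a\in[1/8,1/2]$, clipping occurs only when $|\xi|>\sqrt\ell$, and it changes the mean by at most $e^{-\ell/2}$. There are at most $T=KB\le(K/\epsilon)^2$ trials. The simulated algorithm therefore satisfies
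$$\mathbb P_b(\text{output}=\{0,b\})\ge2/3-o(1).\tag{11}$$
Pad each run to length $T$ with ignored pulls of $\{0,0\}$. These do not affect $\pi$. The conditions $|\mathcal A|+1\le e^\ell$ and $T\le e^\ell$ hold.

**Stopping.** Let $\tau=20B/n$. The *$b$-stopped* algorithm follows the simulated one, but gives up just before any pull that would make $\pi_b>\tau$, and then pads its run. Let $E_b$ be the event that it gives up or outputs $\{0,b\}$. By (11),
$$\mathbb P_b(E_b)\ge2/3-o(1).\tag{12}$$

Item $0$ has load at most $B$. By (4), a run of the unstopped algorithm ends with $\pi_b>\tau$ for at most $n/10$ indices $b$. Since $\pi$ is nondecreasing in time,
$$\frac1n\sum_b\mathbb P_0(E_b)\le\frac1{10}+\frac1n.\tag{13}$$

**Changing one feature at a time.** Fix $b$ and run the $b$-stopped algorithm. Let $\mathbb P_{b,k}$ use the biased density in only the first $k$ entries of row $b$. Thus $\mathbb P_{b,0}=\mathbb P_0$ and $\mathbb P_{b,m}=\mathbb P_b$. The likelihood ratio of $\mathbb P_{b,k}$ to $\mathbb P_{b,k-1}$ is $1+\psi(G_{bk})$.

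Let $\mathcal R$ consist of all columns of $G$ except the $k$th, together with the random coins of the algorithm and of the Bernoulli draws. The event $E_b$ is determined by $(y,\mathcal R)$, so
$$|\mathbb P_{b,k}(E_b)-\mathbb P_{b,k-1}(E_b)|\le\tfrac12\,\mathbb E_{b,k-1}\big|\mathbb E_{b,k-1}[\psi(G_{bk})\mid y,\mathcal R]\big|.$$

Under $\mathbb P_{b,k-1}$ and given $\mathcal R$, column $k$ is standard Gaussian and the strategy is deterministic. The means have the form (3), with
$$\theta=\frac{2\sqrt\ell\,\gamma^2}{m}=\frac{512\,\ell^{3/2}\epsilon^2}{m},\qquad \eta=\frac{2\sqrt\ell\,\gamma}{m}=\frac{32\,\ell\epsilon}{m}.$$
By (10), $72\Lambda\theta^2B\le1$ when $c_1$ is small. The stopping rule gives $\pi_b\le\tau$ on every run, so Theorem 7.3 applies.

Replacing $\psi(x)$ by $-x/\sqrt\ell$ costs at most $e^{-\ell/2}$ in expected absolute value. Summing over $k$,
$$|\mathbb P_b(E_b)-\mathbb P_0(E_b)|\le\frac{3m\eta\sqrt{\Lambda\tau}}{4\sqrt\ell}+m\big(n3^{-\ell}+e^{-\ell/2}\big)=960\,\epsilon\sqrt{\frac{\ell^5B}{n}}+o(1).$$
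By (10), this is at most $1/10+o(1)$. Averaging over $b$ and using (12) and (13) gives $2/3\le1/5+o(1)$, which is false for large $K$. ∎
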